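\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}
\title{Approximation Thresholds for Joint Linear Precoder Optimization and Base Station Selection in an Uplink Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the uplink of a multicell network, the users' linear precoders and their base station (BS) associations can be chosen jointly. Hong and Luo proved that maximizing the weighted sum rate over these choices is strongly NP-hard. In this paper we determine how well the problem can be approximated, in the worst case over the channels, for every weighted $\alpha$-fair mean of the rates. Let $N$ be the number of users, and let $\Lambda$ be the maximum over the users of the number of transmit antennas times $\log(2+\mathrm{SNR})$. For single-antenna users and each fixed rational $\alpha\ge0$, we give a polynomial time algorithm with ratio $O(\Lambda N^{\min\{1,1/\alpha\}})$. We show that the exponent of $N$ cannot be lowered unless $\mathrm{P}=\mathrm{NP}$, even if $\Lambda$ is replaced by any fixed power of $\Lambda$. The exponent is thus $1$ for the sum rate and for proportional fairness, and $1/2$ for the harmonic mean rate. When the users may have two or more antennas, the optimal exponent is $1$ for every $\alpha$, including max-min fairness. The lower bounds hold in the strong sense, except the one for single-antenna users with $1<\alpha<\infty$, which uses a power budget of up to $N^{\epsilon}$ bits.
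\end{abstract}

\section{Introduction}
Consider the uplink of a heterogeneous network in which many base stations (BSs) share one frequency band and treat interference as noise. A user is typically heard by several BSs, and any one of them may decode it. The operator therefore has two coupled decisions to make: the precoder of each user, and the BS that serves it. In the uplink the second decision is easy once the first is made, since a user can change its BS without affecting anybody else. Free association also turns strong interference links into useful ones. One may hope that this freedom makes the joint problem easy to solve approximately.

When the association is fixed, much is known about complexity. Luo and Zhang \cite{luo08} showed that for single-antenna links on one tone the sum rate problem is strongly NP-hard, whereas the proportional fairness, harmonic mean and max-min problems have convex reformulations. The joint choice of powers and BSs goes back to Hanly \cite{hanly95} and to Yates and Huang \cite{yates95b}, whose fixed point iterations meet prescribed signal to interference plus noise ratio (SINR) targets. Power limits and receive beamforming were added in \cite{yates95,rashid98}.

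For utility maximization with free association, Hong and Luo \cite[Theorem 1]{hong12} proved that the uplink weighted sum rate problem is strongly NP-hard. They also designed a pricing game for computing stationary solutions under a family of utilities that includes proportional fairness and the harmonic mean. Downlink hardness results appear in \cite{sanjabi12,sun14}. Liu, Sun, Luo and Li \cite{liu15} later showed that the uplink max-min problem is solvable in polynomial time when each user has one antenna. Their Table I lists the two uplink cases with multi-antenna users as unknown. These uplink results concern exact optimization at the two ends of the $\alpha$-fair family \cite{mo00}. We are not aware of earlier work that determines the approximability of the joint uplink problem for any finite $\alpha$.

This paper finds the optimal exponent of the number of users $N$ in the approximation ratio for the whole family. Our contributions are the following.
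\begin{enumerate}
\item We strengthen the theorem of Hong and Luo to strong NP-hardness of approximating the sum rate within $N^{1-\epsilon}$. We prove the same bound for every $\alpha\le1$, with single antennas and channel coefficients in $\{0,1\}$. This includes proportional fairness, measured by the geometric mean rate, although that problem is tractable when either the association or the powers are fixed.
\item For single-antenna users and $1<\alpha<\infty$ we give an algorithm with ratio $O(\Lambda N^{1/\alpha})$, where $\Lambda$ is logarithmic in the peak signal to noise ratio (SNR). The weights and the numbers of BS antennas are arbitrary. We prove that the ratio $N^{1/\alpha-\epsilon}$ is NP-hard to attain on instances with $\Lambda=O(N^{\epsilon})$.
\item With two antennas per user, we show that approximation within $N^{1-\epsilon}$ is strongly NP-hard for $1<\alpha\le\infty$ as well. A simple rule attains $O(\Lambda N)$ for all $\alpha$ and all antenna numbers. The case $\alpha=\infty$ settles the two unknown entries of \cite[Table I]{liu15}.
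\end{enumerate}

We remark on the origin of the tools. The inner loop of our algorithm is a discretized form of the capped iteration in \cite{hanly95,yates95b,yates95}. What we add is the choice of the targets and the comparison with a utility-optimal solution. For $\alpha<1$ we use the graph product idea of Chalermsook, Laekhanukit and Nanongkai \cite{cln13} for bipartite induced matching, together with a weighted Caro--Wei argument \cite{alon}. For single-antenna users and $\alpha\ge1$ we pass through minimum keys of Horn rules, whose background is given in Section \ref{secRules}.

Section \ref{secSystem} describes the model and states the results. Section \ref{secAlg} develops the algorithms, and Section \ref{secRules} relates power allocations to keys. Section \ref{secConclusion} concludes. The reductions are carried out in the appendices.

{\it Notations}: For a matrix $\mathbf X$ we write $\mathbf X^H$, $\trace(\mathbf X)$, $|\mathbf X|$ and $\|\mathbf X\|$ for its conjugate transpose, trace, determinant and spectral norm. The symbol $\preceq$ is the semidefinite order. Inequalities between vectors are componentwise, $[k]=\{1,\dots,k\}$, and $\log$ has base $2$.

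\section{System Model, Problem Formulation and Complexity Results}\label{secSystem}

We use the model of \cite{hong12}. There are $N$ users and $Q$ BSs. User $n$ has $T_n$ antennas and power budget $\bar p_n>0$, and its channel matrix to BS $q$ is $\bH_{q,n}$. The noise at BS $q$ has covariance $\sigma_q^2\bI\succ0$. User $n$ selects a transmit covariance $\bS_n$ and a BS $a_n$. The received covariance at BS $q$ and the rate of user $n$ are
\begin{align}
\bG_q&\triangleq\sigma_q^2\bI+\sum_{m=1}^N\bH_{q,m}\bS_m\bH_{q,m}^H,\nonumber\\
R_n&\triangleq\log|\bG_{a_n}|-\log\left|\bG_{a_n}-\bH_{a_n,n}\bS_n\bH_{a_n,n}^H\right|.\nonumber
\end{align}
Let the weights $w_n>0$ sum to $1$. The $\alpha$-fair mean of a rate vector $\mathbf R$ is
\begin{align}
M_\alpha(\mathbf R)\triangleq\Big(\sum_n w_nR_n^{1-\alpha}\Big)^{\frac1{1-\alpha}}\ \ (\alpha\ne1,\infty),\qquad
M_1(\mathbf R)\triangleq\prod_nR_n^{w_n},\qquad M_\infty(\mathbf R)\triangleq\min_nR_n.\nonumber
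\end{align}
For $\alpha\ge1$ the mean is $0$ if some rate is $0$. It is monotone and homogeneous of degree one in $\mathbf R$, and nonincreasing in $\alpha$. For finite $\alpha$ it is an increasing function of the $\alpha$-fair sum utility, so the two have the same maximizers. The values $\alpha=0,1,2$ give the weighted sum rate, proportional fairness and harmonic mean criteria. We study the problem
\begin{align}
\max_{\bS,\mathbf a}\ M_\alpha(\mathbf R)\quad\textrm{s.t.}\quad \bS_n\succeq0,\ \ \trace(\bS_n)\le\bar p_n,\ \ a_n\in[Q],\ \ \forall\,n\in[N].\tag{SYS-$\alpha$}
\end{align}
Problem (SYS) of \cite{hong12} is the case $\alpha=0$.

Throughout, $\alpha$ is a fixed nonnegative rational number or $\infty$, and $s\triangleq\alpha-1$. The data have rational real and imaginary parts, written in binary. An algorithm has ratio $r$ if it always returns a feasible point of value at least $\OPT/r$, where $\OPT$ is the optimal value. Define
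\begin{align}
\rho_n\triangleq\bar p_n\max_q\frac{\|\bH_{q,n}\|^2}{\sigma_q^2},\qquad \Lambda\triangleq\max_nT_n\log(2+\rho_n)\ge1.\nonumber
\end{align}
We assume $\rho_n>0$ for all $n$, that is, every user is heard somewhere. If the users have a bounded number of antennas and the SNRs are polynomial in $N$, then $\Lambda=O(\log N)$.

Call an instance {\it binary} if each BS has one antenna, all channel coefficients lie in $\{0,1\}$, $\sigma_q=1$, $w_n=1/N$, and all users have the same budget $\bar p$. Our first theorem gives the lower bounds.

\begin{theorem}\label{thmHard}
{\it Fix $\epsilon>0$. On binary instances it is NP-hard to approximate (SYS-$\alpha$) within
\begin{enumerate}
\item[(a)] $N^{1-\epsilon}$ if $0\le\alpha<1$, even when $T_n=1$ and $\bar p=1$;
\item[(b)] $N^{1-\epsilon}$ if $\alpha=1$, even when $T_n=1$ and $\bar p=N$;
\item[(c)] $N^{1/\alpha-\epsilon}$ if $1<\alpha<\infty$, even when $T_n=1$ and $\log\bar p\le N^\epsilon$; for these $\alpha$, every constant factor is NP-hard already when $T_n=1$ and $\bar p=N$;
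\item[(d)] $N^{1-\epsilon}$ if $1<\alpha\le\infty$, even when $T_n=2$ and $\bar p=1$.
\end{enumerate}}
\end{theorem}

The proof is in Appendix \ref{appHard}. The statements with $\bar p\le N$ involve only polynomially bounded numbers, so they assert strong NP-hardness. Adding an antenna with zero channel coefficients does not change the optimal value. Hence (d) also holds with two antennas at every node, and (a) and (b) also hold for multi-antenna users.

The second theorem, proved in Section \ref{secAlg}, gives the matching algorithms.

\begin{theorem}\label{thmAlg}
{\it For arbitrary weights, channels and numbers of BS antennas, (SYS-$\alpha$) has deterministic polynomial time algorithms with the following ratios:
\begin{enumerate}
\item[(a)] $4\Lambda N$ for every $0\le\alpha\le\infty$, and $2N$ for $\alpha=0$;
\item[(b)] $2^{7+1/(\alpha-1)}\Lambda N^{1/\alpha}$ if $1<\alpha<\infty$ and $T_n=1$ for all $n$.
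\end{enumerate}}
\end{theorem}

\begin{table}[htb]
\centering
\caption{The Optimal Exponent $\theta$ of $N$}\label{tableExp}
\begin{tabular}{|l|c|c|c|}
\hline
& $0\le\alpha\le1$ & $1<\alpha<\infty$ & $\alpha=\infty$\\ \hline
Single-antenna users & $1$ & $1/\alpha$ & polynomial time \cite{liu15}\\ \hline
Multi-antenna users & $1$ & $1$ & $1$\\ \hline
\end{tabular}
\end{table}

\begin{corollary}
{\it In each case of Table \ref{tableExp} that lists an exponent $\theta$, the ratio $O(\Lambda N^\theta)$ is attainable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, the ratio $O(\Lambda^cN^{\theta-\epsilon})$ is not attainable for any constants $c\ge0$ and $\epsilon>0$.}
\end{corollary}
\begin{IEEEproof}
The first claim is Theorem \ref{thmAlg}. For the second, apply Theorem \ref{thmHard} with $\epsilon'=\epsilon/(c+2)$. The hard instances have $\Lambda=O(N^{\epsilon'})$, so on them $\Lambda^cN^{\theta-\epsilon}=o(N^{\theta-\epsilon'})$.
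\end{IEEEproof}

\section{Approximation Algorithms for Joint BS Selection and Precoder Design}\label{secAlg}

We will repeatedly use the inequalities $\min\{1,\gamma\}\le\log(1+\gamma)\le2\gamma$ for $\gamma\ge0$.

\subsection{Users with Any Number of Antennas}\label{subGeneral}

The first algorithm is elementary. Each user transmits one stream, weakly enough that no BS receives it above the noise level.

\begin{IEEEproof}[Proof of Theorem \ref{thmAlg}(a)]
At any feasible point, $\bH_{q,n}\bS_n\bH_{q,n}^H/\sigma_q^2$ has at most $T_n$ nonzero eigenvalues, and their sum is at most $\rho_n$. Ignoring interference gives
\begin{align}
R_n\le\min\{\Lambda,2\rho_n\}\le2\Lambda\min\{1,\rho_n\}.\label{eqSolo}
\end{align}
For each user, compute an approximate top right singular vector of its strongest normalized channel. Scale it to a rational vector $\mathbf v_n$ such that $\|\mathbf v_n\|^2\le\bar p_n$ and
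\begin{align}
\tfrac12\min\{1,\rho_n\}\le\max_q\|\bH_{q,n}\mathbf v_n\|^2/\sigma_q^2\le1.\nonumber
\end{align}
Set $\bS_n=\mathbf v_n\mathbf v_n^H$, and let $a_n$ attain this maximum. The covariance of noise plus interference seen by user $n$ is at most $N\sigma_{a_n}^2\bI$. Its SINR and its rate are therefore both at least $\min\{1,\rho_n\}/(2N)$. Comparison with \eqref{eqSolo} gives the ratio $4\Lambda N$.

For $\alpha=0$, let $C_n$ be the largest rate of user $n$ when it transmits alone. Then $\OPT\le N\max_nw_nC_n$. Water-filling over all user-BS pairs finds a single-user solution of value at least $\frac12\max_nw_nC_n$.
\end{IEEEproof}

\subsection{The Users' Power Update}

For the rest of this section $T_n=1$. We write $p_n$ for $\bS_n$ and $\bh_{q,n}$ for $\bH_{q,n}$. Define
\begin{align}
g_n(\bp)\triangleq\max_q\ \bh_{q,n}^H\left(\bG_q(\bp)-p_n\bh_{q,n}\bh_{q,n}^H\right)^{-1}\bh_{q,n},\qquad\gamma_n(\bp)\triangleq p_ng_n(\bp).\label{eqGain}
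\end{align}
At its best BS, user $n$ has SINR $\gamma_n(\bp)$ and rate $\log(1+\gamma_n(\bp))$. The function $g_n$ does not depend on $p_n$, is nonincreasing in the other powers, and satisfies $0<g_n\le\rho_n/\bar p_n$. By the matrix inversion lemma,
\begin{align}
\max_q\ \bh_{q,n}^H\bG_q(\bp)^{-1}\bh_{q,n}=\frac{g_n(\bp)}{1+\gamma_n(\bp)}.\label{eqInversion}
\end{align}

Given targets $\tau_n\in(0,1]$, the users run the procedure in Table \ref{tableDouble}. The power of user $n$ stays on the grid $\mathcal P_n\triangleq\{2^{-j}\bar p_n:j=0,1,\dots\}$ and is doubled $O(\log(2+\rho_n/\tau_n))$ times. The procedure thus takes polynomial time.

\begin{table}[htb]
\centering
\caption{The Power Doubling Procedure}\label{tableDouble}
\begin{tabular}{|l|}
\hline
S1) Each user $n$ starts from the largest $p_n\in\mathcal P_n$ with $p_n\rho_n/\bar p_n\le\tau_n/8$.\\
S2) While some user $n$ has $p_n<\bar p_n$ and $\gamma_n(\bp)<\tau_n/8$, pick one such user and double $p_n$.\\
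S3) Each user selects a BS that attains the maximum in \eqref{eqGain}.\\
\hline
\end{tabular}
\end{table}

The targets need not be feasible. The next lemma compares the output with any allocation in which the missed targets have a small sum.

\begin{lemma}\label{lemmaLift}
{\it Let $\bp^*$ be feasible, let $\gamma_n^*=\gamma_n(\bp^*)$, and let $\mathcal L=\{n:\gamma_n^*<\tau_n\}$. If $\sum_{n\in\mathcal L}\tau_n\le1$, then the output $\bp$ of Table \ref{tableDouble} satisfies $\gamma_n(\bp)\ge\frac18\min\{\tau_n,\gamma_n^*\}$ for all $n$.}
\end{lemma}
\begin{IEEEproof}
{\bf Step 1)} We first raise the powers of the users in $\mathcal L$. Write $g_n^*=g_n(\bp^*)$. Put $p_n'=\min\{\bar p_n,\tau_n/g_n^*\}$ for $n\in\mathcal L$, and $p_n'=p_n^*$ otherwise. Then $\bp'\ge\bp^*$, and every $p_n'$ is positive.

For $n\in\mathcal L$ and {\it every} BS $q$, equation \eqref{eqInversion} gives $p_n'\bh_{q,n}^H\bG_q(\bp^*)^{-1}\bh_{q,n}\le\tau_n$. This is the place where free association is used. Equivalently, $p_n'\bh_{q,n}\bh_{q,n}^H\preceq\tau_n\bG_q(\bp^*)$. Summing over $\mathcal L$ yields $\bG_q(\bp')\preceq2\bG_q(\bp^*)$. Hence, for all $n$,
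\begin{align}
\gamma_n(\bp')\ge p_n'\max_q\bh_{q,n}^H\bG_q(\bp')^{-1}\bh_{q,n}\ge\frac{p_n'g_n^*}{2(1+\gamma_n^*)}.\nonumber
\end{align}
If $n\notin\mathcal L$, the right side equals $\gamma_n^*/(2+2\gamma_n^*)\ge\tau_n/(2+2\tau_n)\ge\tau_n/4$. If $n\in\mathcal L$, then $\gamma_n^*<1$. In this case the right side is at least $\tau_n/4$ when $p_n'<\bar p_n$, and at least $\gamma_n^*/4$ when $p_n'=\bar p_n$.

Round each $p_n'$ down to a point $\tilde p_n$ of $\mathcal P_n$. This costs each user at most half of its SINR and leaves full powers unchanged. So every user satisfies
\begin{align}
\gamma_n(\tilde\bp)\ge\tau_n/8,\qquad\textrm{or else}\qquad\tilde p_n=\bar p_n\ \textrm{ and }\ \gamma_n(\tilde\bp)\ge\gamma_n^*/8.\label{eqAlternative}
\end{align}

{\bf Step 2)} We claim that $\bp\le\tilde\bp$ throughout the procedure. This holds after S1), because the first alternative in \eqref{eqAlternative} implies $\tilde p_n\rho_n/\bar p_n\ge\tau_n/8$, and the second has $\tilde p_n=\bar p_n$. Suppose that $\bp\le\tilde\bp$ and $p_n=\tilde p_n$. Then $\gamma_n(\bp)\ge\gamma_n(\tilde\bp)$, so by \eqref{eqAlternative} user $n$ cannot be picked in S2). A user that is picked therefore has $p_n\le\tilde p_n/2$, and the claim is preserved.

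At termination, either $\gamma_n(\bp)\ge\tau_n/8$, or $p_n=\bar p_n=\tilde p_n$ and so $\gamma_n(\bp)\ge\gamma_n(\tilde\bp)$. The lemma follows from \eqref{eqAlternative}.
\end{IEEEproof}

\subsection{The Choice of the SINR Targets}

Let $\mu_0\triangleq\min_n\min\{1,\rho_n\}/(2N)$. The complete algorithm, listed in Table \ref{tableAlg}, searches over a single scalar.

\begin{table}[htb]
\centering
\caption{The Algorithm for Single-Antenna Users and $1<\alpha<\infty$}\label{tableAlg}
\begin{tabular}{|l|}
\hline
S1) For each $\lambda\in[\mu_0/2,1]$ that is an integer power of $2$:\\
\qquad let $\tau_n$ be the integer power of $2$ in $(\lambda w_n^{1/\alpha}/2,\ \lambda w_n^{1/\alpha}]$, and run Table \ref{tableDouble}.\\
S2) Return an output of S1) whose value $M_\alpha$ is at least half of the largest one.\\
\hline
\end{tabular}
\end{table}

\begin{IEEEproof}[Proof of Theorem \ref{thmAlg}(b)]
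There are $O(\log(1/\mu_0))$ values of $\lambda$, and S2) requires only constant relative accuracy. The running time is therefore polynomial.

Let $x_n(\bp)=\min\{1,\gamma_n(\bp)\}$. Let $\bp^*$ maximize $M_\alpha(\mathbf x(\bp))$ over the feasible powers, let $\mu$ be the maximum, and write $x_n^*=x_n(\bp^*)$. At every feasible point we have $R_n\le2\Lambda x_n(\bp)$, so $\OPT\le2\Lambda\mu$. The allocation of Section \ref{subGeneral} shows that $\mu\ge\mu_0$. Since $\mu\le\mu^{s/\alpha}\le1$, one of the values tried in S1) satisfies
\begin{align}
\mu/2\le\mu^{s/\alpha}/2<\lambda\le\mu^{s/\alpha}.\nonumber
\end{align}
Fix this $\lambda$ and define $\mathcal L$ as in Lemma \ref{lemmaLift}. For $n\in\mathcal L$ we have $x_n^*<\tau_n$, so
\begin{align}
\sum_{n\in\mathcal L}\tau_n=\sum_{n\in\mathcal L}\tau_n^\alpha\tau_n^{-s}\le\lambda^\alpha\sum_nw_n(x_n^*)^{-s}=\lambda^\alpha\mu^{-s}\le1.\nonumber
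\end{align}
By the lemma, the output for this $\lambda$ has $R_n\ge\frac18\min\{\tau_n,x_n^*\}$. Concavity gives $\sum_nw_n^{1/\alpha}\le N^{s/\alpha}$, and hence
\begin{align}
\sum_nw_n\tau_n^{-s}\le(2/\lambda)^s\sum_nw_n^{1/\alpha}\le\left(4N^{1/\alpha}/\mu\right)^s.\nonumber
\end{align}
It follows that
\begin{align}
M_\alpha(\mathbf R)^{-s}\le8^s\Big(\mu^{-s}+\sum_nw_n\tau_n^{-s}\Big)\le2\left(32N^{1/\alpha}/\mu\right)^s.\nonumber
\end{align}
Combining this with $\OPT\le2\Lambda\mu$ and the factor $2$ lost in S2) gives the stated ratio.
\end{IEEEproof}

\section{Power Allocations and Keys of Horn Rules}\label{secRules}

\subsection{Received Power Shares}

In a binary instance, a BS {\it hears} a transmit antenna if the corresponding channel coefficient is $1$. In all our constructions a BS hears at most one antenna of each user. The rates then depend only on the antenna powers, which are the diagonal entries of the $\bS_n$. The scalar $G_q$ is $1$ plus the total power heard by BS $q$.

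Let the {\it share} $\xi_n$ be the power that BS $a_n$ hears from user $n$, divided by $G_{a_n}$. Then $R_n=-\log(1-\xi_n)$, and convexity gives
\begin{align}
R_n\le2\xi_n\qquad\textrm{whenever }\xi_n\le1/2.\label{eqShare}
\end{align}
If $\bar p=1$, the condition $\xi_n\le1/2$ always holds.

\subsection{The Network of a Rule System}

A {\it rule system} consists of a set $V$ of $v$ atoms and a list of Horn rules $B\to u$, with head $u\in V$ and body $B\subseteq V\setminus\{u\}$. Start from a set $Z\subseteq V$. In each {\it round}, add the heads of all rules whose bodies lie in the current set. The set $Z$ is a {\it key} if this process generates all of $V$.

Given a rule system and an integer $K\ge2$, we build a binary instance with $N=vK$ single-antenna users. Each atom $u$ is represented by a {\it class} of $K$ users. There are two kinds of BSs.
\begin{itemize}
\item Each class has a {\it common} BS, which hears exactly that class.
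\item For each rule $B\to u$, each user of class $u$ has a {\it private} BS. It hears exactly this user and all users of the classes in $B$.
\end{itemize}
Any user may still select any BS.

\begin{lemma}\label{lemmaNetwork}
{\it The network has the following properties.
\begin{enumerate}
\item[(i)] Suppose that $Z$ generates $V$ within $t$ rounds and that $\bar p\ge N^t$. Then there is a feasible point at which the users in the classes of $Z$ have rate at least $1/K$, and all other users have rate at least $1$.
\item[(ii)] For any $\bar p$ and any feasible point, there is a key $Z$ such that each class of $Z$ contains $K-1$ users whose rates sum to at most $2$.
\end{enumerate}}
\end{lemma}
\begin{IEEEproof}
(i) Each class of $Z$ transmits to its common BS with unit power per user, which gives SINR $1/K$. If $u$ is first generated in round $j\ge1$, its users transmit with power $N^j$ to their private BSs for a rule that generated $u$. The noise plus interference there is at most $1+(N-1)N^{j-1}\le N^j$.

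(ii) Let $P_u$ be the total power of class $u$, and define
\begin{align}
Z\triangleq\Big\{u\in V:\ P_u\le\sum_{u'\in B}P_{u'}\ \textrm{ for every rule }B\to u\Big\}.\nonumber
\end{align}
An atom outside $Z$ is the head of a rule whose body atoms all have strictly smaller total power. Induction in the order of increasing $P_u$ shows that $Z$ is a key.

Let $u\in Z$, and let $q$ be a BS that hears some user of class $u$. Either $q$ hears the entire class, or it is a private BS for a rule with head $u$. In both cases $G_q\ge1+P_u$. So the shares of class $u$ sum to at most $1$, whichever BSs its users select. After a user with the largest share is removed, all remaining shares are at most $1/2$, and \eqref{eqShare} applies.
\end{IEEEproof}

\subsection{Two Gap Problems for Keys}

By Lemma \ref{lemmaNetwork}, the minimum size of a key measures how many classes must accept rates of order $1/K$. We need two gaps for this quantity. The first, proved in Appendix \ref{appDense}, is suited to the geometric mean.

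\begin{lemma}\label{lemmaDense}
{\it For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish rule systems in which some set of at most $\delta v$ atoms generates $V$ in one round from those in which every key has at least $(1-\delta)v$ atoms.}
\end{lemma}

The second gap, proved in Appendix \ref{appSparse}, is needed for $\alpha>1$.

\begin{lemma}\label{lemmaSparse}
{\it For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish rule systems in which some set of at most $v^\delta$ atoms generates $V$ within $v^\delta$ rounds from those in which every key has at least $v^{1-\delta}$ atoms.}
\end{lemma}

Minimum keys are closely related to target set selection \cite{berczi20} and to minimum satisfying assignments of monotone circuits. For those problems, \cite{dinur04,chen09} give almost polynomial hardness factors, and \cite{charikar16} gives polynomial factors under an average-case conjecture. Since these bounds do not suffice for Theorem \ref{thmHard}, we prove both lemmas in full. They serve only as tools here, and we make no priority claim for them. The proof of Lemma \ref{lemmaSparse} draws on Umans' use of dispersers to create gaps \cite{umans99}, Marx's use of perfect hashing in monotone circuits \cite{marx13}, and gap amplification by self-composition as in \cite{alekhnovich08}.

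\section{Conclusion}\label{secConclusion}

We have determined the worst-case approximability of joint uplink BS selection and precoder design under $\alpha$-fairness, up to factors of $\Lambda$ and $N^\epsilon$ and assuming $\mathrm P\ne\mathrm{NP}$. The exponent of $N$ is $\min\{1,1/\alpha\}$ for single-antenna users and $1$ for multi-antenna users. Two limitations remain. First, the bound $N^{1/\alpha-\epsilon}$ is proved with a superpolynomial power budget. For polynomially bounded SNR, single-antenna users and $1<\alpha<\infty$, we have excluded only constant ratios. Second, the hard instances are not derived from a path loss model, and geometric restrictions on the channels may allow much better ratios.

\appendices

\section{Proof of Theorem \ref{thmHard}}\label{appHard}

In each part we map an NP-hard decision problem to (SYS-$\alpha$) in polynomial time. We bound $\OPT$ from below on the yes instances and from above on the no instances, and call the quotient of the two bounds the {\it gap}. Instances may be assumed larger than any fixed constant. The constant $\delta$ is the reciprocal of a large integer that depends on $\alpha$ and on the desired gap.

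\begin{IEEEproof}[Proof of part (a)]
We use the theorem of H{\aa}stad and Zuckerman \cite{hastad99,zuckerman07} in its gap form. For a graph with vertex set $V$, $v=|V|$, and independence number $\iota$, it is NP-hard to distinguish $\iota\ge v^{1-\delta}$ from $\iota\le v^\delta$.

Let $d=1/\delta$. Index both the users and the BSs by $V^d$, so that $N=Q=v^d$. Two tuples {\it conflict}, written $m\sim n$, if their entries in some coordinate are adjacent in the graph. BS $n$ hears user $n$ and all users $m\sim n$. Let $\bar p=1$.

If $I$ is an independent set, then $I^d$ has no conflicts. Activating only these users, each at full power and at its own BS, gives all of them rate $1$. So a yes instance has $\OPT\ge N^{-\delta/(1-\alpha)}$.

Now take any feasible point. We bound the total share in two steps.

{\bf Step 1)} Consider the users with $a_n=n$. Give every user with $p_n>0$ an independent exponential clock of rate $p_n$. Select a user if its clock rings before those of all conflicting users. The selected set has no conflicts, so each of its $d$ coordinate projections is independent, and its size is at most $\iota^d$. Taking expectations,
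\begin{align}
\sum_{n:\,a_n=n}\xi_n\le\sum_{n:\,p_n>0}\frac{p_n}{p_n+\sum_{m\sim n}p_m}\le\iota^d.\nonumber
\end{align}

{\bf Step 2)} Consider a user with $a_n\ne n$ and $\xi_n>0$. For some coordinate $i$, the vertex $n_i$ is adjacent to the $i$th entry of $a_n$. Then BS $a_n$ hears the whole group $\{m:m_i=n_i\}$, which contains $n$. Charge $n$ to this group. Its share is at most $p_n$ divided by the total power of the group. The shares charged to one group thus sum to at most $1$, and there are $dv$ groups.

By \eqref{eqShare}, $\sum_nR_n\le2\iota^d+2dv$. Since $M_\alpha\le M_0$ and $v=N^\delta$, a no instance has $\OPT\le(2+2d)N^{\delta-1}$. The gap exceeds $N^{1-\epsilon}$ for small $\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
Take a rule system from Lemma \ref{lemmaDense}, and build its network with $K=v^{1/\delta}$ and $\bar p=N=K^{1+\delta}$. On a yes instance, Lemma \ref{lemmaNetwork}(i) gives $\OPT\ge K^{-\delta}$.

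On a no instance, fix a feasible point and let $Z$ be the key from Lemma \ref{lemmaNetwork}(ii). By the arithmetic-geometric mean inequality, each class of $Z$ contains $K-1$ users whose rates have product at most $(2/(K-1))^{K-1}$. Every rate is at most $\log(1+N)$. As $|Z|\ge(1-\delta)v$,
\begin{align}
M_1(\mathbf R)\le\log(1+N)\left(\frac2{K-1}\right)^{(1-\delta)(1-1/K)}=K^{-(1-\delta)+o(1)}.\nonumber
\end{align}
The gap is at least $N^{(1-2\delta)/(1+\delta)-o(1)}$, which exceeds $N^{1-\epsilon}$ for small $\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (c)]
Consider the network of a rule system, with $\bar p=N^t$. If a set of at most $\kappa v$ atoms generates $V$ within $t$ rounds, Lemma \ref{lemmaNetwork}(i) gives
\begin{align}
\OPT^{-s}\le1+\kappa K^s.\label{eqYes}
\end{align}
If every key has at least $\kappa'v$ atoms, then Lemma \ref{lemmaNetwork}(ii) and the convexity of $r\mapsto r^{-s}$ give
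\begin{align}
\OPT^{-s}\ge\kappa'\,\frac{K-1}{K}\left(\frac{K-1}2\right)^s\ge\frac{\kappa'}2\left(\frac K4\right)^s.\label{eqNo}
\end{align}

Use the systems of Lemma \ref{lemmaSparse}, with $t=\lfloor v^\delta\rfloor$ and $K=\lceil v^{1/s}\rceil$. Here $\kappa=v^{\delta-1}$ and $\kappa'=v^{-\delta}$. Moreover $v\le K^s\le2^sv$, so that $N=vK\le K^\alpha$. By \eqref{eqYes}, a yes instance has $\OPT=\Omega(v^{-\delta/s})$. By \eqref{eqNo}, a no instance has $\OPT=O(v^{\delta/s}/K)$. The gap is
\begin{align}
\Omega\big(Kv^{-2\delta/s}\big)=\Omega\big(K^{1-2\delta}\big)=\Omega\big(N^{(1-2\delta)/\alpha}\big),\nonumber
\end{align}
and $\log\bar p\le N^\delta\log N$. For small $\delta$ this proves the first assertion.

For the second, use the systems of Lemma \ref{lemmaDense}, with $t=1$ and $K=\lceil\delta^{-1/s}\rceil$. The right side of \eqref{eqYes} is at most $1+2^s$, and that of \eqref{eqNo} is at least $4^{-s-1}/\delta$. The gap exceeds any given constant for small $\delta$.
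\end{IEEEproof}

\begin{IEEEproof}[Proof of part (d)]
Take a 3-SAT formula with variables $X_1,\dots,X_m$ and $m'$ clauses. Write each literal as a condition $X_{i'}=b'$ with $b'\in\{0,1\}$. Put $v=2mm'$ and $K=v^d$, where $d$ is a large constant. The users are
\begin{align}
(t,i,j,k)\in\{0,1\}\times[m]\times[m']\times[K],\nonumber
\end{align}
so $N=v^{d+1}$. Each user has two antennas, labeled $0$ and $1$, and $\bar p=1$. Let the group $A_{t,i,b}$ consist of antenna $b$ of all users $(t,i,\cdot,\cdot)$.

For each user $(t,i,j,k)$, each $b\in\{0,1\}$ and each literal $X_{i'}=b'$ of clause $j$, create one BS. It hears antenna $b$ of this user and the group $A_{1-t,i',1-b'}$. Every BS hears at most one antenna of each user, so \eqref{eqShare} applies.

Suppose that $X$ is a satisfying assignment. User $(t,i,j,k)$ puts unit power on antenna $X_i$. It selects the BS created for this antenna and for a true literal of clause $j$. The group heard by that BS is silent. Every user obtains rate $1$, so $\OPT\ge1$.

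Suppose instead that the formula is unsatisfiable, and fix a feasible point. Let $P_{t,i,b}$ be the total power of $A_{t,i,b}$. Choose $(t,i)$ to minimize $\max_bP_{t,i,b}$, and let $P$ be the minimum. For each $i'$, let $X_{i'}$ be a value of $b$ that maximizes $P_{1-t,i',b}$. This assignment violates some clause $j$. Thus $P_{1-t,i',1-b'}\ge P$ for every literal $X_{i'}=b'$ of that clause.

Consider the $K$ users $(t,i,j,\cdot)$, and a BS $q$ that hears antenna $b$ of one of them. If $q$ was created for this user, it hears a group of power at least $P\ge P_{t,i,b}$. Otherwise it hears all of $A_{t,i,b}$. In both cases $G_q\ge1+P_{t,i,b}$. Hence the shares that these users obtain through antenna $b$ sum to at most $1$, for each $b$. By \eqref{eqShare}, their $K$ rates sum to at most $4$. Therefore $M_\infty\le4/K$. For $1<\alpha<\infty$, convexity gives
\begin{align}
M_\alpha^{-s}\ge\frac KN\left(\frac K4\right)^s,\qquad\textrm{that is,}\qquad M_\alpha\le\frac{4v^{1/s}}K.\nonumber
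\end{align}
The gap is at least $\frac14N^{(d-1/s)/(d+1)}$, where $1/s=0$ for $\alpha=\infty$. It exceeds $N^{1-\epsilon}$ for large $d$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lemmaDense}}\label{appDense}

\begin{IEEEproof}
A Label Cover instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a relation $\Pi_e\subseteq\Sigma^2$ for each edge. A labeling of the vertices satisfies $e$ if the labels of its ends form a pair in $\Pi_e$. By the PCP and parallel repetition theorems \cite{arora98,raz98}, for every $\eta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than $\eta|E|$ edges.

We may assume that $1/\delta$ is an integer. Put $\ell=(2/\delta)\ln(2/\delta)$ and choose $\eta<(\delta/6)(\delta/(6\ell))^2$. Pad $\Sigma$ with labels that occur in no relation, so that $d\triangleq\delta|\Sigma|$ is a positive integer. Define
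\begin{align}
\Omega\triangleq\{(e,z,b):\ e\in E,\ z\textrm{ is an end of }e,\ b\in\Sigma\},\qquad V\triangleq\Omega^d\times E.\nonumber
\end{align}
By repeating all edges equally often we may assume $\delta v\ge6$. Let $A_{z,b}$ be the set of atoms in which at least one of the first $d$ components has the form $(\cdot,z,b)$. For every atom $u$ with last component $e=zz'$ and every $(b,b')\in\Pi_e$, include the rule
\begin{align}
A_{z,b}\cup A_{z',b'}\to u,\nonumber
\end{align}
unless $u$ belongs to its body. Since $d$ is constant, the system has polynomial size.

Suppose that a labeling $z\mapsto b(z)$ satisfies all edges. A fraction $1/|\Sigma|$ of the elements of $\Omega$ agree with it. So $\bigcup_zA_{z,b(z)}$ has at most $dv/|\Sigma|=\delta v$ atoms. It generates every other atom in one round.

Conversely, suppose that some key $Z$ has fewer than $(1-\delta)v$ atoms. List $V\setminus Z$ in the order of generation, breaking ties arbitrarily. Let $W$ consist of the last $\lceil\delta v/2\rceil$ atoms. Each of the earlier atoms in the list, of which there are at least $\delta v/3$, is the head of a rule whose body is disjoint from $W$. Put $L_z=\{b:A_{z,b}\cap W=\emptyset\}$. Each edge is the last component of equally many atoms. Hence at least a fraction $\delta/3$ of the edges $e=zz'$ satisfy
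\begin{align}
(L_z\times L_{z'})\cap\Pi_e\ne\emptyset.\label{eqCovered}
\end{align}

Let $\beta$ be the fraction of the elements $(e,z,b)\in\Omega$ with $b\in L_z$. No atom of $W$ has such an element as a component. So $\delta/2\le(1-\beta)^d$, which gives $\beta\le\ln(2/\delta)/d$. The average of $|L_z|+|L_{z'}|$ over the edges is then $2|\Sigma|\beta\le\ell$. By Markov's inequality, at least a fraction $\delta/6$ of the edges satisfy both \eqref{eqCovered} and $|L_z|+|L_{z'}|\le6\ell/\delta$.

Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $(\delta/6)(\delta/(6\ell))^2>\eta$. So the Label Cover instance is not a no instance.
\end{IEEEproof}

\section{Proof of Lemma \ref{lemmaSparse}}\label{appSparse}

A {\it monotone circuit} has AND and OR gates of arbitrary fan-in. The constants $1$ and $0$ are the AND gate and the OR gate without inputs. The circuit {\it accepts} a set of its inputs if it outputs $1$ when exactly these inputs are $1$.

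We use the expanders of Guruswami, Umans and Vadhan \cite[Theorem 1.3]{guv09}. For every fixed integer $k\ge1$ and all $2\le L\le J$, there is a map $\Gamma:[J]\times[D]\to[\Delta']$, computable in time polynomial in $\log J$, with
\begin{align}
D=O\big((\log J\log L)^{1+k}\big),\qquad\Delta'\le D^2L^{1+1/k},\nonumber
\end{align}
such that $|\Gamma(Y\times[D])|\ge DL/2$ for every $Y\subseteq[J]$ of size $L$.

\begin{lemma}\label{lemmaCircuit}
{\it For every $\eta\in(0,1/2)$ there are an integer $c\ge1$ and a polynomial time map from 3-SAT formulas $\varphi$ to monotone circuits with $\Delta$ inputs and at most $\Delta^c$ gates, where $\Delta$ is at least the length of $\varphi$, such that the following holds. If $\varphi$ is satisfiable, the circuit accepts a set of size at most $\Delta^\eta$. Otherwise every accepted set has size at least $\Delta^{1-\eta}$.}
\end{lemma}

\begin{IEEEproof}
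{\bf Step 1)} We encode partial assignments by sets of inputs. Add unused variables so that the number $m$ of variables is large and at least the length of $\varphi$. Fix an integer $k\ge3/\eta$. Take the expander with $J=2^{m+1}$ and $L=m^{4k(k+1)}$. For large $m$ we have $D\le m^{2k+2}$, so $D^2\le L^{1/k}$. We may therefore regard the range of $\Gamma$ as $[\Delta]$, where $\Delta\triangleq L^{1+2/k}$. For large $m$,
\begin{align}
mD\le L^{1/k}\le\Delta^\eta,\qquad L/2\ge\Delta^{1-3/k}\ge\Delta^{1-\eta}.\label{eqParameters}
\end{align}
The inputs of the circuit are $z_\omega$, $\omega\in[\Delta]$. For a binary string $y$ of length at most $m$, let $\langle y\rangle\in[J]$ be the integer with binary expansion $1y$. Appending a bit $b$ gives $\langle yb\rangle=2\langle y\rangle+b$. Put $\Gamma(y)=\{\Gamma(\langle y\rangle,e):e\in[D]\}$.

{\bf Step 2)} We construct the circuit. A {\it register} of length $i$ consists of a flag wire and of wires $(j,b)$ for $j\in[i]$ and $b\in\{0,1\}$. The {\it pattern} of $y\in\{0,1\}^i$ consists of the flag and the wires $(j,y_j)$. The register {\it contains} $y$ if all wires in this pattern are on. It {\it equals} $y$ if, in addition, all other wires are off.

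Let $F$ be a function on $\{0,1\}^i$ given by a Boolean circuit. Move the negations to the inputs, which at most doubles the size, and replace each literal $y_j=b$ by the wire $(j,b)$. The result is a monotone circuit $F^+$ on a register. It outputs $F(y)$ if the register equals $y$. By monotonicity, it outputs at least $F(y)$ if the register contains $y$.

For a prime $\pi$, we build a circuit $C_\pi$ with registers $W_{i,r}$ of length $i$, for $0\le i\le m$ and residues $r$ modulo $\pi$. The flag of $W_{0,1}$ is on, and the other flags at level $0$ are off. For $y\in\{0,1\}^i$ with $i<m$, let $F_{i,b,e,\omega}(y)$ be the indicator of $\Gamma(\langle yb\rangle,e)=\omega$. This function has a circuit constructible in polynomial time. Define the gate
\begin{align}
\chi_{i,r,b}\triangleq\mathrm{flag}(W_{i,r})\wedge\bigwedge_{e\in[D]}\ \bigvee_{\omega\in[\Delta]}\left(F^+_{i,b,e,\omega}(W_{i,r})\wedge z_\omega\right).\nonumber
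\end{align}
Extend $W_{i,r}$ by turning wire $(i+1,b)$ on and wire $(i+1,1-b)$ off, and take the AND of each wire with $\chi_{i,r,b}$. The register $W_{i+1,r'}$ is the wirewise OR of the resulting registers over all $(r,b)$ with $2r+b\equiv r'\pmod\pi$. The output of $C_\pi$ is
\begin{align}
\bigvee_r\left(\mathrm{flag}(W_{m,r})\wedge\varphi^+(W_{m,r})\right).\nonumber
\end{align}
The final circuit is the AND of $C_\pi$ over the first $mL^2$ primes. These primes are polynomially bounded in $m$. The construction therefore takes polynomial time and uses at most $\Delta^c$ gates, with $c$ depending only on $\eta$.

{\bf Step 3)} Suppose that $x$ satisfies $\varphi$. Turn on the inputs in $\Gamma(y)$ for all nonempty prefixes $y$ of $x$. There are at most $mD\le\Delta^\eta$ such inputs. Fix any $\pi$. If $W_{i,r}$ contains the prefix $y$ of length $i<m$, then $\chi_{i,r,x_{i+1}}=1$, so $W_{i+1,2r+x_{i+1}}$ contains the next prefix. By induction some register at level $m$ contains $x$. Thus every $C_\pi$ outputs $1$.

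{\bf Step 4)} Suppose that $\varphi$ is unsatisfiable, and that the set $U$ of inputs that are on has $|U|<L/2$. Let $Y$ be the set of nonempty strings $y$ of length at most $m$ with $\Gamma(y)\subseteq U$. Expansion implies $|Y|<L$. A nonzero difference $\langle y\rangle-\langle y'\rangle$ has at most $m$ prime divisors. So for one of the first $mL^2$ primes $\pi$, the numbers $\langle y\rangle$, $y\in Y$, are distinct modulo $\pi$.

We claim that in $C_\pi$ each register $W_{i,r}$ is either entirely off or equals a string $y$ with $\langle y\rangle\equiv r$. This is true at level $0$. Assume it at level $i$, and suppose that $\chi_{i,r,b}=1$. Then $W_{i,r}$ equals some $y$, the circuits $F^+$ are exact on it, and hence $yb\in Y$. The pair $(r,b)$ contributes exactly the pattern of $yb$ to the register with residue $\langle yb\rangle$. By the choice of $\pi$, no register receives two different patterns. This proves the claim.

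At level $m$, every register whose flag is on equals an assignment, on which $\varphi^+$ is $0$. Thus $C_\pi$ outputs $0$ and $U$ is rejected. The lemma follows from \eqref{eqParameters}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lemmaSparse}]
Apply Lemma \ref{lemmaCircuit} with $\eta=\delta/2$, and let $d$ be a large constant. Take disjoint copies $V_0,\dots,V_d$ of $[\Delta]^d$. A {\it line in direction $j$} is a set of $\Delta$ points obtained by fixing all coordinates except the $j$th.

For each $j\in[d]$ and each line in direction $j$, make a new copy of the gates of the circuit, whose inputs are the points of this line in $V_{j-1}$. We say that the copy belongs to stage $j$. The atoms are all points and all gates. For large $\Delta$,
\begin{align}
\Delta^d\le v\le(d+1)\Delta^d+d\Delta^{d-1+c}\le\Delta^{d+c}.\nonumber
\end{align}
The rules are as follows. An AND gate is implied by the set of its inputs, and an OR gate is implied by each one of its inputs. The output gate of a copy at stage $j$ implies each point of its line in $V_j$. Finally, there is a {\it closing rule} $V_d\to u$ for each atom $u\notin V_d$.

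Suppose that $\varphi$ is satisfiable, and let $U$ be an accepted set with $|U|\le\Delta^\eta$. Start from $U^d\subseteq V_0$, which has at most $\Delta^{\eta d}\le v^\delta$ atoms. By induction on $j$, stage $j$ generates $[\Delta]^j\times U^{d-j}$ in $V_j$. So $V_d$ is generated, and the closing rules generate the rest. The number of rounds is at most $d(\Delta^c+1)+1\le\Delta^{c+1}$. This is at most $v^\delta$ if $d\ge(c+1)/\delta$.

Suppose that $\varphi$ is unsatisfiable, and let $Z$ be a key. Let $Z'$ be the set generated from $Z$ without the closing rules. Then $V_d\subseteq Z'$, since otherwise no closing rule could ever be applied and $Z$ would not be a key. Let $\nu_j=|Z'\cap V_j|$. Let $\zeta_j$ be the number of atoms of $Z$ that lie in $V_j$ or are gates of stage $j$. In particular $\nu_0=\zeta_0$.

Consider a copy at stage $j$ that has no gate in $Z$. Its output gate lies in $Z'$ only if the circuit accepts the set of its inputs that lie in $Z'$. This requires at least $\Delta^{1-\eta}$ such inputs. The lines in direction $j$ are disjoint, so at most $\nu_{j-1}/\Delta^{1-\eta}$ copies of this kind have their output in $Z'$. Each copy generates at most $\Delta$ points of $V_j$. Counting also the copies with a gate in $Z$ and the points of $Z\cap V_j$, we obtain
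\begin{align}
\nu_j\le\Delta^\eta\nu_{j-1}+\Delta\zeta_j,\qquad j\in[d].\nonumber
\end{align}
Therefore $\Delta^d=\nu_d\le\Delta^{\eta d+1}|Z|$, and
\begin{align}
|Z|\ge\Delta^{d-\eta d-1}\ge v^{(d-\eta d-1)/(d+c)}\ge v^{1-\delta}\nonumber
\end{align}
when $d$ is large enough in terms of $c$ and $\delta$.
\end{IEEEproof}

\end{document}
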